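# Age of Information Limits of Multiaccess Strategies with Packet Management: A Golden-Ratio Law for Locked Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ source nodes that send Bernoulli status updates, in order, over a channel that delivers at most one packet per slot. Packet management is allowed, but the first $B$ packets of each queue are locked and cannot be discarded. The replacement queue analyzed by Kosta, Pappas, Ephremides, and Angelakis has $B=1$. We minimize the average age of information (AoI) over all arrival rates and all causal access policies. The minimum is about $N/2$ when no packet is locked and about $N$ when no packet is discarded. We prove that one locked packet raises the lower bound to $5N/6$, while $0.93N$ is achievable for large $N$. For general $B$, the fraction of the age that packet management can save as $N\to\infty$ is $\exp(-\Theta(\varphi^B))$, where $\varphi$ is the golden ratio. Moreover, $\log_\varphi\ln N+O(1)$ is the depth at which it stops being possible to beat the lossless lower bound $N+1$. The achievability results assume an error-free channel and a scheduler that observes the arrivals.

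## I. Introduction

Monitoring applications need the receiver to hold recent information about each of many sources. The *age of information* measures this as the time since the newest received update was generated. Its average was first computed for first-come-first-served (FCFS) queues in [2]. When $N$ sources share an FCFS M/M/1 queue, the optimized age is asymptotically $N$ mean service times [3].

Packet management reduces the age by discarding stale updates. The queue in which an arrival replaces the waiting packet, but not the packet in service, was analyzed in [4]. The effect of the buffer size under random service times was studied in [5], [6].

Kosta et al. [1] consider packet management in a slotted multiaccess network. They analyze the FCFS queue and the replacement queue, simulate three access policies, and give the lower bound $(N+3)/2$ for their two schedulers with replacement. Lower bounds for all schedulers appear in Jiang et al. [7] and in Kadota and Modiano [8]. These hold for every queue discipline, and they equal $N/2+O(1)$ once the arrival rates are optimized. Round-robin attains this value if a packet can be replaced up to the slot in which it is sent [7].

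The queue analyzed in [1, Sec. III-B] does not allow this. Its head packet stays until it is delivered, and only the packet behind it is replaced. Several packets may be out of reach in the same way when they have been handed to a lower layer, where FCFS is the standard discipline [9]. To our knowledge, no earlier lower bound over all schedulers accounts for such packets.

### A. Contribution

In this work, we determine how much packet management can gain when the first $B$ packets of each queue are locked. Let $\Delta_B^*(N)$ be the minimum average age over all Bernoulli arrival rates, causal access policies, and rules for discarding the unlocked packets, on an error-free channel. We prove three results.

1. For $B=1$, the bound $(N+3)/2$ improves, for $N>3$, to $1+5N/6$. The constant $5/6$ cannot be raised to $0.93$.
2. For all $B\ge1$ and $N\ge2$, with absolute constants $c,C>0$ and $\varphi=(1+\sqrt5)/2$,
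$$1+N\big(1-e^{-c\varphi^B}\big)\le\Delta^*_B(N)\le N\big(1-e^{-C\varphi^B}\big)+C\sqrt N\ln N .$$
3. If $B\ge\log_\varphi\ln N+C$, no policy has an age below $N+1$. If $1\le B\le\log_\varphi\ln N-C$, an age of $N-N^{3/4}+O(\sqrt N\ln N)$ is achievable.

The golden ratio has a simple origin. To discard a packet, the scheduler must first hold back $B$ others in the hope that a burst continues. Holding is worthwhile only if the age already lost is below the value of the state reached at the next arrival. These values then obey a recursion of the form $v_{m+1}\approx v_mv_{m-1}$. A Fibonacci exponent also arises, for a different reason, in Vöcking's analysis of load balancing [10].

We use the area decomposition of [1], [2], and the standard relaxation of the channel constraint to a constraint on average rates [8], [11].

## II. System Model

Time is divided into slots $t=1,2,\dots$, and the $N$ queues are initially empty. Each slot has two phases. In the *transmission phase*, at most one node delivers the packet at the head of its queue. In the *arrival phase*, node $i$ generates a packet with timestamp $t$ with probability $\lambda_i\in(0,1]$ and appends it to its queue. Each arrival is independent of the other arrivals and of everything that happened before it.

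A queue discipline has *depth* $B\ge1$ if a packet can be discarded only while at least $B$ older packets are in the same queue. The first $B$ packets are called *locked*. In particular, an arrival that finds fewer than $B$ packets cannot be refused. Examples are the following.

- *Replacement of depth $B$*: the queue has $B+1$ places, and an arrival that finds it full replaces the last packet. The case $B=1$ is the three-state queue of [1].
- *Blocking*: the queue has $B$ places, and an arrival that finds it full is discarded.
- *Lossless FCFS*: nothing is discarded. This discipline has depth $B$ for every $B$.

The access policy is any causal rule. It may be randomized and may use the entire past of all nodes. The lower bounds also allow collisions and erasures, so they cover the three policies of [1] whenever the head packet is locked.

Let $u_i(t)$ be the newest timestamp delivered from node $i$ by slot $t$, with $u_i(t)=0$ before the first delivery. The age is $t+1-u_i(t)$, whose smallest value is 2, as in [1]. Let $D_i(T)$ be the number of deliveries by slot $T$. The average age and the delivery rate are
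$$\Delta_i=1+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[t-u_i(t)],\qquad R_i=\liminf_{T\to\infty}\frac{\mathbb E[D_i(T)]}T .$$
Every policy satisfies $\sum_iR_i\le1$. We denote by $\Delta^*_B(N)$ the infimum of $\frac1N\sum_i\Delta_i$ over the arrival rates, the access policy, and the disciplines of depth $B$, on an error-free channel.

The Fibonacci numbers are $F_1=F_2=1$ and $F_{m+1}=F_m+F_{m-1}$. They satisfy $\varphi^{m-2}\le F_m\le\varphi^{m-1}$.

## III. Age of Information Analysis

We bound the age of one node in terms of its delivery rate. We drop the node index and assume $\Delta<\infty$, since otherwise there is nothing to prove.

Let $s(t)$ be the newest timestamp generated before slot $t$, or 0 if there is none. Define the *lag* $X(t)=s(t)-u(t)\ge0$. Then
$$t-u(t)=\big(t-s(t)\big)+X(t),\qquad \lim_{t\to\infty}\mathbb E[t-s(t)]=\frac1\lambda. \tag{1}$$
In particular, $\Delta\ge1+1/\lambda$.

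Write $A(T)=\sum_{t\le T}(t-u(t))$ and $\sigma(k)=k(k+1)/2$. Since $u$ is nondecreasing, $\sigma(T-u(T))\le A(T)$, and hence
$$\mathbb E[T-u(T)]=O(\sqrt T). \tag{2}$$

Throughout, $G$ is geometric on $\{1,2,\dots\}$ with mean $1/\lambda$, and $\xi=\lambda G$ is a normalized interarrival time.

### A. Queue with One Locked Packet

We use a potential function, as in average-cost dynamic programming. Let $\xi_*$ be exponential with mean 1.

**Lemma 1.** *For $\theta>0$, let $\Phi(y)=0.72\,\theta\,(0.28\,\theta-y)^+$ and $\omega(x)=\theta x-x^2/2+\Phi(x)$. For all $y,\tau\ge0$,*
$$\max\Big\{\sup_{0\le x\le\tau}\omega(x),\ \mathbb E[\omega(\tau+\xi_*)]\Big\}-y\tau\le0.3\,\theta^2+\Phi(y).$$

*Proof:* See Appendix A. ∎

Let the $j$th packet to reach the head of the queue have timestamp $t_j$ and delivery slot $t'_j$. Put $Y_j=t_j-t_{j-1}$ and $W_j=t_j'-1-t_j\ge0$, with $t_0=Y_0=W_0=0$ and $t'_0=1$. Summing the age between deliveries gives, with $n=D(T)$,
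$$A(T)=\sum_{j=1}^n\big[Y_jW_j+\sigma(Y_j)\big]+\sigma(T-t_n). \tag{3}$$

Let $\mathcal H_j$ be the history up to the end of the transmission phase of slot $t_j'$. There are two cases at that moment.

If the queue is nonempty, its head is packet $j+1$, so $Y_{j+1}\le W_j$.

If the queue is empty, the next arrival is locked at once. Then $\lambda Y_{j+1}=\tau+\xi$, where $\tau=\lambda W_j$ and $\xi$ is independent of $\mathcal H_j$. Since $\mathbb E[\xi]=1$ and $\mathbb E[\xi^2]=2-\lambda$,
$$\mathbb E[\lambda^2\sigma(Y_{j+1})\mid\mathcal H_j]=\tfrac12(\tau^2+2\tau+2+\lambda\tau)\ge\tfrac12\mathbb E[(\tau+\xi_*)^2].$$
Moreover, $\xi_*$ can be represented as $\lambda$ times a sum of $G$ independent unit exponentials, so that $\mathbb E[\xi_*\mid G]=\xi$. Because $\Phi$ is convex, Jensen's inequality gives $\mathbb E[\Phi(\tau+\xi)]\le\mathbb E[\Phi(\tau+\xi_*)]$.

In both cases Lemma 1 yields
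$$\mathbb E\big[\theta\lambda Y_{j+1}-\lambda^2\sigma(Y_{j+1})+\Phi(\lambda Y_{j+1})\,\big|\,\mathcal H_j\big]-\lambda^2Y_jW_j\le0.3\,\theta^2+\Phi(\lambda Y_j).$$
We sum this over $j\ge0$ on the events $\{t'_j\le T\}\in\mathcal H_j$. The potential telescopes, and we obtain
$$\theta\lambda\,\mathbb E[t_{n+1}]-\lambda^2\,\mathbb E\Big[\sum_{j=1}^nY_jW_j+\sum_{j=1}^{n+1}\sigma(Y_j)\Big]\le0.3\,\theta^2(\mathbb E[n]+1)+\Phi(0). \tag{4}$$

We have $u(T)=t_n\le t_{n+1}\le T+G$, where $T+G$ is the first arrival slot after $T$. By (2), $\mathbb E[t_{n+1}]\ge T-O(\sqrt T)$. Also,
$$\sigma(Y_{n+1})\le\sigma(T-t_n)+(T-t_n)G+\sigma(G).$$
By (2) and (3), the second expectation in (4) is therefore at most $\mathbb E[A(T)]+O(\sqrt T)$.

Dividing (4) by $T$, along a sequence on which $\mathbb E[D(T)]/T\to R$, gives
$$\theta\lambda-\lambda^2(\Delta-1)\le0.3\,\theta^2R\qquad\text{for all }\theta>0.$$
This forces $R>0$, and the choice $\theta=\lambda/(0.6R)$ gives
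$$(\Delta-1)R\ge5/6. \tag{5}$$
A discipline of depth $B$ also has depth 1, so (5) holds for every $B\ge1$.

### B. Queue with $B$ Locked Packets

Call slot $t$ *full* if the queue holds at least $B$ packets after its transmission phase, and let $I(t)$ be the indicator of this event. Fix a sequence of horizons on which $\mathbb E[D(T)]/T\to R$ and the time averages of $\mathbb E[I(t)]$ and $\mathbb E[X(t)]$ converge. Call their limits $f$ and $\bar X$. By (1),
$$\lambda(\Delta-1)\ge1+\lambda\bar X. \tag{6}$$

**Lemma 2.** *We have $R\ge\lambda(1-f)$ and $(\Delta-1)R\ge(B+1)f^2/2$.*

*Proof:* A packet generated in a slot that is not full is locked at once. All but at most $B$ such packets are delivered by slot $T$. The arrival in slot $t$ is independent of $I(t)$, so the first bound follows.

For the second, divide the values $0,\dots,D(T)$ into blocks of $B+1$ consecutive integers, and assign each full slot $t\le T$ to the block containing $D(t)$. Let $t'$ be the first full slot of a block. The next $B$ packets delivered after $t'$ were generated before $t'$. Hence $u(t)<t'$ for every slot $t$ of the block, and its $k$th full slot has $t-u(t)\ge k$.

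A block with $M$ full slots thus contributes at least $M^2/2$ to $A(T)$. There are at most $D(T)/(B+1)+1$ blocks, so the Cauchy–Schwarz inequality gives
$$\sum_{t\le T}I(t)\le\sqrt{2A(T)\Big(\frac{D(T)}{B+1}+1\Big)}.$$
Take expectations, apply Cauchy–Schwarz again, and divide by $T$. ∎

Next, we bound the lag needed to make the queue full. For $z\ge0$ and $m\ge1$, define
$$V_0(z)=2,\qquad V_m(z)=\mathbb E\Big[\big(V_{m-1}(z+\xi)-2^{-m}z\big)^+\Big],\qquad v_m=V_m(0). \tag{7}$$
Each $V_m$ is nonincreasing, and $v_{m+1}=\mathbb E[V_m(\xi)]$. One can view $V_m(z)$ as the value of a bet that pays 2 after $m$ more arrivals, is charged a share of the normalized lag $z$ at each arrival, and can be abandoned at any time.

**Lemma 3.** *We have $\lambda\bar X\ge2f-v_{B+1}$.*

*Proof:* Let $0=g_0<g_1<g_2<\cdots$, where $g_n$ is the $n$th arrival slot, and put $\xi_n=\lambda(g_n-g_{n-1})$. Let $\mathcal G_n$ be the history up to the $n$th arrival. Then $\xi_{n+1}$ is independent of $\mathcal G_n$. For $1\le j\le n$, define
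$$J_{j,n}=\mathbf 1\{g_n\le T,\ u(g_n)<g_j\},\qquad \zeta_{j,n}=\xi_j+\dots+\xi_{n-1}.$$
The indicator $J_{j,n}$ is $\mathcal G_n$-measurable and nonincreasing in $n$.

Suppose that $g_n\le T$. If slot $g_n$ is full, then $n>B$ and $J_{n-B,n}=1$. If $J_{j,n}=1$, then $u(g_n)\le g_{j-1}$, so $\lambda X(g_n)\ge\zeta_{j,n}$. Since the weights $2^{-m}$ sum to at most 1,
$$\lambda X(g_n)\ge\sum_{j=\max(1,n-B)}^{n-1}2^{-(j+B+1-n)}J_{j,n}\,\zeta_{j,n}.$$
Summing over $n$ and collecting the terms of each $j$ gives
$$\sum_{n:\,g_n\le T}\big[2I(g_n)-\lambda X(g_n)\big]\le\sum_{j\ge1}\Gamma_{j,j+1}, \tag{8}$$
where
$$\Gamma_{j,n}=2J_{j,j+B}-\sum_{k=n}^{j+B}2^{-(j+B+1-k)}J_{j,k}\,\zeta_{j,k}.$$

We claim that, for $0\le m\le B$ and $n=j+B+1-m$,
$$\mathbb E[\Gamma_{j,n}\mid\mathcal G_{n-1}]\le J_{j,n-1}V_m(\zeta_{j,n}). \tag{9}$$
For $m=0$ this is an equality. If it holds for $m-1$, then
$$\mathbb E[\Gamma_{j,n}\mid\mathcal G_n]\le J_{j,n}\big(V_{m-1}(\zeta_{j,n}+\xi_n)-2^{-m}\zeta_{j,n}\big)\le J_{j,n-1}\big(V_{m-1}(\zeta_{j,n}+\xi_n)-2^{-m}\zeta_{j,n}\big)^+ .$$
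Averaging over $\xi_n$ proves (9).

Take $m=B$ in (9) and use $J_{j,j}\le\mathbf 1\{g_{j-1}<T\}$. This gives $\mathbb E[\Gamma_{j,j+1}]\le\mathbb P(g_{j-1}<T)\,v_{B+1}$. The right side of (8) thus has expectation at most $(\lambda T+1)v_{B+1}$.

The arrival in slot $t$ is independent of $I(t)$ and $X(t)$. Hence the left side of (8) has expectation $\lambda\sum_{t\le T}\mathbb E[2I(t)-\lambda X(t)]$. Divide by $\lambda T$ and pass to the limit. ∎

**Lemma 4.** *For every $\lambda\in(0,1]$,*
$$v_m\le\frac{4^m}{2\,m!}\quad(m\ge1),\qquad v_m\le2^{-m-2-F_{m-20}}\quad(m\ge21).$$
*Moreover, $v_{m+1}=0$ whenever $2^mv_{m-1}\le\lambda$.*

*Proof:* The variable $\xi$ takes the values $\lambda,2\lambda,\dots$, each with probability at most $\lambda$. Hence $\mathbb P(\xi<x)\le x$, and
$$V_m(z)\le\int_0^\infty V_{m-1}(z+x)\,dx.$$
Starting from $V_1(z)=(4-z)^+/2$, induction gives $V_m(z)\le((4-z)^+)^m/(2\,m!)$. This proves the first bound.

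By (7), $V_m(z)=0$ for $z\ge2^mv_{m-1}$. Therefore
$$v_{m+1}\le v_m\,\mathbb P(\xi<2^mv_{m-1})\le2^mv_mv_{m-1}. \tag{10}$$
The probability is zero if $2^mv_{m-1}\le\lambda$, which proves the last statement.

Put $q_m=2^{m+2}v_m$. Then (10) reads $q_{m+1}\le q_mq_{m-1}$. The first bound gives $q_m\le2\cdot8^m/m!$, so $q_{21}<0.37$ and $q_{22}<0.14$. Both are below $1/2$, and induction gives $q_m\le2^{-F_{m-20}}$ for $m\ge21$. ∎

**Theorem 1.** *Consider a node with Bernoulli arrivals of rate $\lambda$, a discipline of depth $B$, and any causal access policy. Then $\Delta\ge1+\gamma/R$ in each of the following cases:*

- *(a) $B\ge1$ and $\gamma=5/6$;*
- *(b) $B\ge7$ and $\gamma=1-4^{B+1}/(2(B+1)!)$;*
- *(c) $B\ge20$ and $\gamma=1-2^{-F_{B-19}}$;*
- *(d) $B\ge22$, $\lambda\ge2^{-1-F_{B-21}}$, and $\gamma=1$.*

*Proof:* Part (a) is (5). Let $B\ge7$. If $f>1/2$, Lemma 2 gives $(\Delta-1)R\ge1$. If $f\le1/2$, then (6) and Lemmas 2 and 3 give
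$$(\Delta-1)R\ge(1+2f-v_{B+1})(1-f)\ge1-v_{B+1}.$$
Parts (b) and (c) now follow from Lemma 4. In case (d), that lemma gives $2^Bv_{B-1}\le2^{-1-F_{B-21}}\le\lambda$, so $v_{B+1}=0$. ∎

## IV. Scheduled Access

We now construct schedulers for replacement queues with a common arrival rate $\lambda$. The channel is error-free, and the scheduler observes the arrivals.

### A. Frame-Based Scheduler

The scheduler keeps a virtual copy of each replacement queue, fed by the same arrivals. At the end of a slot it may *release* a virtual queue. This empties that queue and creates one token for each packet removed. All tokens join a common FCFS list. In each slot the oldest token, if any, is used, and its owner transmits if it has a packet.

Fix an integer $h\ge1$. The time axis of each node is divided into frames of $H=hN$ slots, and the frames of node $i$ are shifted by $hi$ slots. Releases follow a *frame rule*, which is the same for all nodes and frames. The rule uses only the node's arrivals in the current frame and independent coins. It releases the first packet of a frame in the slot of its arrival, and it releases again at the end of the frame.

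Let $\bar K$ be the mean number of tokens per frame. The *virtual lag* at the end of a slot is the newest generated timestamp minus the newest released timestamp. Let $\bar\Lambda$ be the mean of its sum over a frame.

**Lemma 5.** *Let $N\ge2$, $1\le B\le\infty$, $\eta=1/(4\sqrt N)$, and $1/2\le\lambda N\le2$. If $\bar K\le h(1-\eta)$, then every node has*
$$\Delta_i\le1+\frac1\lambda+\frac{\bar\Lambda}H+C_h\sqrt N\ln N,$$
*where $C_h$ depends only on $h$.*

*Proof:* See Appendix B. ∎

Here $B=\infty$ denotes the lossless queue. Take $h=1$ and $\lambda=(1-\eta)/N$, and release every packet on arrival. Lemma 5 then gives, for every $B$,
$$\Delta_i\le N+O(\sqrt N\ln N). \tag{11}$$

### B. Fibonacci Timers

**Lemma 6.** *For every $B\ge1$ and $N\ge2$, replacement queues of depth $B$ achieve*
$$\Delta_i\le N\big(1-32^{-F_{B+4}}\big)+O(\sqrt N\ln N),$$
*where the implied constant is absolute.*

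*Proof:* If $N<32^{F_{B+2}}$, the claim follows from (11). Otherwise, take $h=1$ and set
$$\delta=4\cdot32^{-F_{B+4}},\qquad\lambda=\frac{1+\delta-\eta}N .$$
For $1\le m\le B+2$, put
$$x_m=4\cdot32^{-F_m},\qquad L_m=\lfloor x_mN\rfloor,\qquad p_m=1-(1-\lambda)^{L_m}.$$
We have $x_m\le1/8$, $x_mN\ge4$, and $\lambda N\ge3/4$. Hence $\lambda L_m\ge9x_m/16$, and
$$p_m\ge1-e^{-9x_m/16}\ge x_m/2=2\cdot32^{-F_m}.$$
The identity $F_1+\dots+F_{m-1}=F_{m+1}-1$ then gives
$$\prod_{k<m}p_k\ge2^{m-1}\,32^{\,1-F_{m+1}},\qquad1\le m\le B+3. \tag{12}$$

The frame rule releases every packet on arrival, except during at most one *run*. If the first packet of the frame arrives within its first $\lfloor N/2\rfloor$ slots, that packet is released and a run starts with probability $q$. The run passes through stages $m=B+2,B+1,\dots,1$.

In stage $m$ the rule waits at most $L_m$ slots for an arrival. If none comes, it releases and the run ends. If one comes and $m>1$, it holds that packet and moves to stage $m-1$. An arrival in stage 1 finds $B+1$ packets and replaces the last one. The rule then releases and the run ends. Since $\sum_mL_m<N/2$, a run fits in the frame.

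Let $\pi$ be the probability that a run starts. For $q=1$ we have $\pi\ge1-e^{-1/4}>1/8$. A replacement occurs with probability $\pi\prod_{k\le B+2}p_k$, which for $q=1$ exceeds $\delta$ by (12). We choose $q$ so that it equals $\delta$. Then
$$\bar K=\lambda N-\delta=1-\eta.$$

The virtual lag is zero outside stages $1,\dots,B+1$. Stage $m$ is reached with probability $\pi\prod_{k>m}p_k$ and lasts $p_m/\lambda$ slots on average. During it, the lag is at most $\sum_{k>m}L_k\le2Nx_{m+1}$. Using (12),
$$\bar\Lambda\le\frac{2N\delta}\lambda\sum_{m=1}^{B+1}\frac{x_{m+1}}{\prod_{k<m}p_k}\le\frac{2N\delta}\lambda\sum_{m\ge1}2^{-m-2}=\frac{N\delta}{2\lambda}.$$
Consequently,
$$\frac1\lambda+\frac{\bar\Lambda}H\le N\,\frac{1+\delta/2}{1+\delta-\eta}\le N\Big(1-\frac\delta4+2\eta\Big),$$
and Lemma 5 completes the proof. ∎

### C. Three Timers for One Locked Packet

**Lemma 7.** *The replacement queue with $B=1$ achieves $\Delta_i\le0.93N$ for all sufficiently large $N$.*

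*Proof:* Measure time in units of $1/\lambda$ slots, rounding the timers down to whole slots. The rule operates in cycles. A cycle starts at an arrival that has just been released, and there are three cases.

1. No packet arrives by time $1/2$. The next arrival is released and ends the cycle.
2. A packet arrives by time $1/2$, and no second one arrives by time 1. The packet is released at time 1. The next arrival is released and ends the cycle.
3. A packet arrives by time $1/2$, and a second one arrives by time 1. The queue is held until the first arrival after time $3/2$. It is then released, which ends the cycle.

For one cycle, let $Z$ be the length, $K$ the number of tokens, $\Lambda$ the area under the virtual lag, and $S$ the area under the time since the newest released timestamp. As $\lambda\to0$, the arrivals converge to a unit-rate Poisson process. The four expectations also converge, because a cycle ends no later than the first arrival after time $3/2$.

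In the limit, the cases have probabilities $e^{-1/2}$, $e^{-1}/2$, and $r=1-e^{-1/2}-e^{-1}/2$. Their lengths are distributed as $1/2+\xi_*$, $1+\xi_*$, and $3/2+\xi_*$. In cases 1 and 3, $S=Z^2/2$. In case 2, the first arrival time $x$ is uniform on $[0,1/2]$, and $S=Z^2/2-x\xi_*$. The limiting expectations are therefore
$$\begin{aligned}
\mathbb E[K]&=2-e^{-1/2}<1.3935,\\
\mathbb E[Z]&=\tfrac32e^{-1/2}+e^{-1}+\tfrac52r>1.8014,\\
\mathbb E[S]&=\tfrac{13}8e^{-1/2}+\tfrac98e^{-1}+\tfrac{29}8r<2.1591.
\end{aligned}$$
The time since the last arrival has time average 1. By the renewal-reward theorem, $\mathbb E[S]=\mathbb E[Z]+\mathbb E[\Lambda]$.

Take $\lambda=\rho/N$ with $1\le\rho<\mathbb E[Z]/\mathbb E[K]$. In each frame, start the cycles at the first arrival. Truncating the last cycle at the end of the frame increases neither its tokens nor its lag. By Wald's identity, the mean number of cycles started in a frame is at most $(\rho h+3)/\mathbb E[Z]+o(1)$ as $N\to\infty$. A second application gives
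$$\bar K\le1+(\rho h+3)\frac{\mathbb E[K]}{\mathbb E[Z]}+o(1),\qquad\frac{\lambda\bar\Lambda}H\le\Big(1+\frac3{\rho h}\Big)\frac{\mathbb E[\Lambda]}{\mathbb E[Z]}+o(1).$$
For large $h$, and then large $N$, Lemma 5 applies. Taking $\rho$ close to its upper limit and $h$ large, we obtain a bound on $\limsup_N\Delta_i/N$ arbitrarily close to
$$\frac{\mathbb E[S]\,\mathbb E[K]}{\mathbb E[Z]^2}<0.928 .$$
This proves the lemma. ∎

## V. Minimum Age of the Network

**Theorem 2.** *For one locked packet, $\Delta_1^*(N)\ge1+5N/6$ for all $N$, and $\Delta_1^*(N)\le0.93N$ for all sufficiently large $N$. Moreover, there are absolute constants $c,C>0$ such that, for all $B\ge1$ and $N\ge2$,*
$$1+N\big(1-e^{-c\varphi^B}\big)\le\Delta^*_B(N)\le N\big(1-e^{-C\varphi^B}\big)+C\sqrt N\ln N .$$
*The upper bounds are achieved by replacement queues with a common arrival rate.*

*Proof:* Since $\sum_iR_i\le1$, we have $\frac1N\sum_i1/R_i\ge N$. Hence parts (a)–(c) of Theorem 1 give $\Delta_B^*(N)\ge1+\gamma N$. Use (a) for $B<20$ and (c) for $B\ge20$, together with $F_m\ge\varphi^{m-2}$. The upper bounds are Lemmas 7 and 6, together with $F_m\le\varphi^{m-1}$. ∎

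If erasures or collisions limit the total delivery rate to $p$, the same proof gives the lower bounds with $N/p$ in place of $N$.

**Theorem 3.** *Let $N\ge2$ and $B\ge1$.*

- *(a) If $B\ge22$ and $F_{B-21}\ge\log_2N$, then $\Delta_B^*(N)\ge N+1$.*
- *(b) If $F_{B+4}\le\frac1{20}\log_2N$, then $\Delta^*_B(N)\le N-N^{3/4}+O(\sqrt N\ln N)$.*

*Both conditions change from false to true, or from true to false, at $B=\log_\varphi\ln N+O(1)$.*

*Proof:* For (a), a node with $\lambda_i\ge1/(2N)$ satisfies $\Delta_i-1\ge1/R_i$ by Theorem 1(d). Any other node satisfies $\Delta_i-1\ge1/\lambda_i>2N$. In both cases,
$$\Delta_i-1\ge2N-N^2R_i .$$
Averaging over $i$ gives the claim. Part (b) follows from Lemma 6, since $32^{-F_{B+4}}\ge N^{-1/4}$. The last statement follows from the bounds on $F_m$. ∎

By Theorem 3(a) and (11), the minimum age of lossless FCFS queues lies between $N+1$ and $N+O(\sqrt N\ln N)$. Thus, beyond depth $\log_\varphi\ln N+O(1)$, no form of packet management can take the age below the lossless lower bound.

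## VI. Summary

We have bounded the minimum AoI of a multiaccess network with Bernoulli arrivals when the first $B$ packets of each queue cannot be discarded. Unrestricted replacement halves the age of a large lossless network. With the single locked packet of the queue analyzed in [1], the best possible saving is asymptotically between 7% and one sixth. With $B$ locked packets it is $\exp(-\Theta(\varphi^B))$.

The exact constant for $B=1$ remains open. The constants $c$ and $C$ have not been optimized and are far apart, and we do not know whether the logarithm of the saving, divided by $\varphi^B$, converges.

## Appendix A: Proof of Lemma 1

Write $b=0.28\,\theta$ and $a=0.72\,\theta$, so that $a+b=\theta$ and $\Phi(y)=a(b-y)^+$. The left side of the claimed inequality is affine and nonincreasing in $y$. The right side is affine on $[0,b]$ and constant afterwards. It therefore suffices to check $y=0$ and $y=b$.

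Let $y=0$. For $x\ge b$ we have $\omega(x)\le\theta^2/2$. For $x\le b$,
$$\omega(x)=ab+bx-x^2/2\le ab+b^2/2<\theta^2/2.$$
Since $0.3\,\theta^2+\Phi(0)=0.5016\,\theta^2$, the claim holds.

Let $y=b$. For $x\le\tau$ we have $\omega(x)-b\tau\le\omega(x)-bx$. This is at most $a^2/2=0.2592\,\theta^2$ for $x\ge b$, and at most $ab=0.2016\,\theta^2$ for $x\le b$.

It remains to show that $\chi(\tau)=\mathbb E[\omega(\tau+\xi_*)]-b\tau$ is at most $0.3\,\theta^2$. With $\psi(d)=d-1+e^{-d}$,
$$\chi(\tau)=\theta-1+(a-1)\tau-\frac{\tau^2}2+a\,\psi\big((b-\tau)^+\big).$$
For $\tau\ge b$,
$$\chi(\tau)\le\theta-1+\frac{(a-1)^2}2=0.2592\,\theta^2+0.28\,\theta-0.5<0.3\,\theta^2,$$
because $0.28^2<4\cdot0.0408\cdot0.5$.

On $[0,b]$, the derivative $\chi'(\tau)=ae^{\tau-b}-1-\tau$ is convex, and
$$\chi'(0)=\tfrac{18}7be^{-b}-1\le\tfrac{18}{7e}-1<0.$$
So $\chi'$ changes sign at most once, from negative to positive, and $\chi$ attains its maximum on $[0,b]$ at an endpoint. The endpoint $b$ was treated above. At the other,
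$$0.3\,\theta^2-\chi(0)=\tfrac{123}{98}b^2-b+1-\tfrac{18}7be^{-b}.$$

The function $be^{-b}$ is concave on $[0,2]$ and decreasing afterwards. It therefore lies below its tangent at $0.6$ for all $b\ge0$, which gives
$$\tfrac{18}7be^{-b}\le\tfrac{18}7e^{-0.6}(0.36+0.4b)\le0.509+0.565\,b.$$
Hence $0.3\,\theta^2-\chi(0)\ge1.255\,b^2-1.565\,b+0.491$. This is positive, since $1.565^2<2.45<4\cdot1.255\cdot0.491$. ∎

## Appendix B: Proof of Lemma 5

If the first frame of a node begins before slot 1, the scheduler simulates the missing arrivals in the virtual queue and ignores tokens created before slot 1. All constants below depend only on $h$.

Fix a node. Let $\bar u(t)$ be the maximum of 0 and its newest timestamp released by the end of slot $t$, and put $\alpha(t)=t-\bar u(t)$. As in (1), the long-run average of $\mathbb E[\alpha(t)]$ is at most $1/\lambda+\bar\Lambda/H$. Every frame ends with a release, so $\alpha(t)$ is at most $H$ plus the time from the last arrival to the latest frame boundary. Hence $\mathbb E[\alpha(t)^2]=O(N^2)$.

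*Real and virtual queues.* The length of the real queue never exceeds the length of the virtual queue plus the number of unused tokens of the node. This holds initially, and releases and token uses preserve it. An arrival also preserves it, because either the virtual queue grows by one, or that queue already has the maximum length $B+1$.

Just after a release, the node therefore has at least as many unused tokens as real packets. Its newest packet has either been delivered or is at the tail of the real queue. Once these tokens are used, that packet or a newer replacement has been delivered.

Let $\mathcal E_w$ be the event that some token created by the end of slot $t-w$ is still unused after slot $t$. We have shown that
$$u(t)\ge\bar u(t-w)\quad\text{outside }\mathcal E_w. \tag{13}$$

*Token delay.* On $\mathcal E_w$, consider the last slot up to $t-w$ whose transmission phase leaves the list empty. A token is used in every later slot up to $t$. Hence, for some $\ell\ge1$, the number $K_\ell$ of tokens created in the $\ell$ slots ending at $t-w$ is at least $\ell+w$.

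In any $h$ consecutive slots, the $N$ nodes together occupy each position of a frame exactly once. Therefore
$$\mathbb E[K_\ell]\le\lceil\ell/h\rceil\bar K\le(1-\eta)\ell+h.$$

Moreover, $K_\ell$ is a sum of at most $\ell+2N$ independent terms, one for each node and frame that meets the window. Each term $U$ lies between 0 and the number of arrivals in its frame, which is binomial with mean at most $2h$. The inequality $e^x\le1+x+x^2e^{x^+}/2$ then gives a constant $c_1\ge1$ such that
$$\mathbb E\big[e^{\beta(U-\mathbb E[U])}\big]\le e^{c_1\beta^2},\qquad0\le\beta\le1.$$

Choose $\beta=\eta/(2c_1)$, so that $2c_1\beta^2N\le1$. Chernoff's bound gives
$$\mathbb P(K_\ell\ge\ell+w)\le e^{-\beta(w+\eta\ell-h)+c_1\beta^2(\ell+2N)}\le e^{h+1}e^{-\beta w}e^{-\beta\eta\ell/2}.$$
Summing over $\ell$, and using $\beta\eta=1/(32c_1N)$, we obtain
$$\mathbb P(\mathcal E_w)=O\big(Ne^{-\beta w}\big). \tag{14}$$

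*Average age.* Let $L=\lceil c_2\sqrt N\ln N\rceil$ and $t\ge L$. Apply (13) with the least $w\ge L$ for which $\mathcal E_w$ fails. Since $\mathcal E_t$ is empty, this $w$ is at most $t$, and
$$\mathbb E[t-u(t)]\le L+\mathbb E[\alpha(t-L)]+\sum_{w=L+1}^t\mathbb E\big[(w+\alpha(t-w))\mathbf 1_{\mathcal E_{w-1}}\big].$$
By Cauchy–Schwarz and (14), the last sum is
$$O\Big(\sum_{w>L}(w+N)\sqrt N\,e^{-\beta w/2}\Big).$$
Since $\beta=1/(8c_1\sqrt N)$, this is $O(1)$ for a large enough constant $c_2$. Averaging over $t$ proves the lemma. ∎
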